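# Causal Discovery under Hidden Off-Target Interventions

Claude

*Autonomous unpublished manuscript*

## Abstract

An off-target experiment intervenes on a random set of variables. Choo, Shiragur and Uhler gave causal discovery algorithms for such experiments when this set is observed, its distribution is known, and the edges it cuts are oriented without error. We remove all three assumptions. Each experiment returns one sample, and its targets are hidden and drawn from an arbitrary unknown distribution. We first prove that hiding the targets loses nothing at the population level. Under a nonparametric nondegeneracy condition, the data determine the off-target distribution and every interventional distribution in the mixture, even when the graph is unknown. We then give a polynomial-time algorithm for linear Gaussian models. If the relevant pairs of vertices are cut with probability at least $c$, it recovers the graph from $O(c^{-2}\log n)$ samples per action, times a polynomial in the degree and parameter bounds. The mixture may have $2^n$ components, and faithfulness is not needed. The dependence on $c$ and $n$ is optimal.

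## 1 Introduction

Observational data usually determine a causal directed acyclic graph (DAG) only up to Markov equivalence, so the remaining edges must be oriented by experiment. Experiments often miss their targets. In a CRISPR screen, one guide can disable different sets of genes in different cells.

Choo, Shiragur and Uhler [CSU24] modelled this by letting each action intervene on a random set of vertices. They related verification to stochastic set cover and gave an $O(\log^4 n)$-competitive search algorithm. Their learner knows how likely each action is to cut each edge, sees the realized targets, and learns the orientation of every cut edge. They left open how to weaken these assumptions and how to work with finitely many samples.

These difficulties occur together. Each cell is measured once, and nothing records which genes were hit in it. The data from one action therefore form an unlabelled mixture in which no two samples need share a target set. We show that the graph can still be learned.

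### 1.1 Our hidden off-target intervention model

Let $G^*=(V,E)$ be a DAG on $n$ vertices. The observational law $P$ has a strictly positive density $p$ that factorizes over $G^*$. When a vertex $v$ is hit, its value is drawn from a density $q_v$, independently of its parents. Intervening on $S\subseteq V$ gives the density
$$p_S(x)=\prod_{v\in S}q_v(x_v)\prod_{v\notin S}p(x_v\mid x_{\mathrm{Pa}(v)}).$$
There are $k$ actions $A_1,\dots,A_k$. Action $A_i$ draws $S$ from a distribution $\mathcal D_i$ on $2^V$, draws $X\sim p_S$, and reveals only $X$. It thus returns one sample from
$$Q_i=\sum_{S\subseteq V}\mathcal D_i(S)\,p_S .$$

**Algorithmic assumptions.** The learner can also sample from $P$. It does not know the $\mathcal D_i$ or the $q_v$. There is no restriction on the size of $S$, the support of $\mathcal D_i$, or the correlations between targets. Some results assume that the essential graph is given, and they say so.

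### 1.2 Our contributions

1. **Identifiability.** In nondegenerate nonparametric models, $P$ and $Q_i$ determine $\mathcal D_i$ and every $p_S$ that occurs. Hidden targets identify exactly as much as observed targets.
2. **Verification.** In linear Gaussian models, a proposed graph can be verified at a cost given by the linear program of [CSU24] with the cut probabilities squared. The squaring is unavoidable.
3. **Search.** In the same models, we recover $G^*$ in polynomial time, with a sample size that is optimal in $n$, the cut probability and the confidence level. If adjacent vertices and siblings are cut, the essential graph is not needed either.

**Outline of paper.** Section 2 gives preliminaries and related work, and Section 3 states the results. Section 4 proves identifiability. Section 5 builds a test for sinks, which Sections 6 and 7 apply to verification and search. Section 8 concludes. Supporting proofs are in Appendix A.

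## 2 Preliminaries and related work

We write $\mathrm{Pa}(v)$ and $\mathrm{Ch}(v)$ for parents and children, and $\mathrm{Fa}(v)=\mathrm{Pa}(v)\cup\{v\}$. These refer to $G^*$ unless a subscript says otherwise. A set is *ancestral* if it contains the parents of all its members. A set $S$ *cuts* a pair $\{u,v\}$, adjacent or not, if it contains exactly one of them. A DAG is *minimal* if each $p(x_v\mid x_{\mathrm{Pa}(v)})$ depends on every parent. Since $p>0$, a minimal DAG is determined by $P$ and a topological order.

The Markov equivalence class $[G^*]$ consists of the DAGs with the same skeleton and v-structures as $G^*$ [VP90]. It is represented by the essential graph. An edge $u\to v$ is *covered* if $\mathrm{Pa}(v)=\mathrm{Fa}(u)$, and reversing a covered edge preserves the class [Chi95]. A *covered path* is a directed path of one or more covered edges. Each vertex has at most one incoming covered edge, so there are at most $n^2$ covered paths.

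Following Dor and Tarsi [DT92], call $u\in W$ *eligible in $W$* if both of the following hold:

- $u$ is not a parent in any v-structure inside $W$;
- any two nonadjacent neighbours of $u$ in $W$ form a v-structure at $u$.

Eligibility can be read from the essential graph. For every $G\in[G^*]$, the sinks of $G[W]$ are eligible.

**Lemma 1.** *Let $G\in[G^*]$.*

*(a) Let $W$ be ancestral in $G$, and let $u$ be eligible in $W$. Let $v_1,\dots,v_l$ be its children in $G[W]$ in topological order, with $l\ge1$. Then $u\to v_1\to\dots\to v_l$ is a covered path of $G$, and $\mathrm{Fa}_G(v_l)$ consists of $u$ and its neighbours in $W$.*

*(b) For every other $G'\in[G^*]$, there is a set $W$, ancestral in both DAGs, and a sink $u$ of $G'[W]$ that is not a sink of $G[W]$. Part (a) applies to them and gives $\mathrm{Fa}_G(v_l)=\mathrm{Fa}_{G'}(u)$.*

We estimate means by the median of means [LM19]. From $N\ge C\log(1/\delta)$ samples of variance at most $\upsilon$, it has error $O(\sqrt{\upsilon\log(1/\delta)/N})$ with probability at least $1-\delta$. Throughout, $\delta\le1/2$.

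With observed targets and exact distributions, $G^*$ is identified within its class exactly when all its covered edges are cut [CSB22]. Finite-sample guarantees with known targets appear in [GKS+19, EWKG24, XZ26]. In [SWU20, JKSB20, XTKS26] the targets are unknown, but all samples in a dataset share them.

Two papers on mixtures of interventions are closest to ours.

- Kumar and Sinha [KS21] identify a mixture of do-interventions on a discrete network. They assume that the causal network is given.
- Kumar, Shiragur and Uhler [KSU24] treat an unknown linear Gaussian model and a mixture of a *fixed number* of *single-vertex* interventions. They learn every component with a general Gaussian mixture algorithm, and then recover the graph asymptotically under interventional faithfulness. They also cover soft interventions, which we do not.

Faria, Martins and Figueiredo [FMF22] give a variational method for latent interventions. Mazaheri et al. [MGRS23] use rank tests for mixtures with a bounded number of latent classes.

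Removing sinks found through the precision matrix or the score is an established strategy [GH18, RCK+22]. Our test for a sink uses a differential operator in the manner of Stein [Ste72].

## 3 Results

**Identifiability.** Here each variable is either real-valued or takes finitely many values, at least three. Densities refer to Lebesgue or counting measure, and equalities hold almost everywhere. Write $p_v$ for the marginal density of $X_v$ under $P$. The unknown $q_v$ belongs to a class $\mathcal Q_v$.

**Definition 2 (Admissible class).** The class $\mathcal Q_v$ is *admissible* if it contains no point mass and no density $\lambda p_v+(1-\lambda)q$ with $0<\lambda\le1$ and $q\in\mathcal Q_v$.

The second requirement is necessary already for $n=1$. Without it, always hitting the vertex could look the same as sometimes missing it. Point masses aside, the following classes are admissible:

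- a single known density other than $p_v$;
- all Gaussians other than $p_v$, when $p_v$ is Gaussian;
- all densities $q$ with $\operatorname{ess\,inf}q/p_v=0$.

The last is the irreducibility condition of [BLS10], and is analogous to the exclusion assumption of [KS21].

**Definition 3 (Nondegeneracy).** The pair $(P,q)$ is *nondegenerate* if the following holds whenever $X_u$ and $X_v$ are dependent given $X_C$ under $P$, where $u\ne v$ and $C\subseteq V\setminus\{u,v\}$. For almost every $x_C$ and almost every triple of distinct values $t_1,t_2,t_3$ of $X_u$, put
$$K_0=q_v,\qquad K_j=p(x_v=\cdot\mid X_u=t_j,\,x_C)\quad(j=1,2,3).$$
Then the six functions $K_iK_j$, $0\le i<j\le3$, are linearly independent.

**Proposition 4.** *(a) Every nonsingular Gaussian $P$ is nondegenerate with every choice of densities $q_v$.*

*(b) Let all variables take $\ell\ge6$ values. Fix a DAG and, for each $q_v$, a support of size at least three. Then almost every choice of the probability tables and the $q_v$ is nondegenerate.*

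Our first main result says that the mixture can be taken apart in only one way.

**Theorem 5 (Unique unmixing).** *Let $q_v\in\mathcal Q_v$ for admissible classes $\mathcal Q_v$, and let $(P,q)$ be nondegenerate. Let $G'$ be any DAG over which $p$ factorizes, let $q'_v\in\mathcal Q_v$, and let $p'_S$ be the resulting interventional densities. If*
$$\sum_S\mathcal D(S)\,p_S=\sum_S\mathcal D'(S)\,p'_S,$$
*then $\mathcal D=\mathcal D'$, and $p_S=p'_S$ whenever $\mathcal D(S)>0$.*

Say that $G'$ *explains the data* if it produces $P,Q_1,\dots,Q_k$ for some such $q'$ and some $\mathcal D'_1,\dots,\mathcal D'_k$.

**Corollary 6.** *Under the assumptions of Theorem 5, let $G^*$ be minimal.*

*(a) If every edge is cut with positive probability by some action, then $G^*$ is the only minimal DAG that explains the data.*

*(b) $G^*$ is the only member of $[G^*]$ that explains the data if and only if every covered edge is cut with positive probability by some action.*

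Some nondegeneracy is needed, even if the $q_v$ are known. Take $u\to v$ with uniform $\pm1$ variables of correlation $1/2$, and let $q_u=q_v$ have mean $1/2$. Hit $\{u\}$ with probability $2/3$ and $\{v\}$ otherwise. Both variables then have mean $1/3$, so their joint law is symmetric. The reversed edge explains the data, although the edge is cut in every sample.

**Finite samples.** Our algorithms concern linear Gaussian models,
$$X_v=m_v+\mathcal N(0,\sigma_v^2),\qquad m_v=b_{v0}+\sum_{u\in\mathrm{Pa}(v)}b_{vu}X_u,\qquad q_v=\mathcal N(\mu_v,s_v^2).$$
Let $\nu$ and $\Sigma$ be the mean and covariance of $P$.

**Definition 7.** For $M\ge2$, an instance is *$M$-bounded* if:

1. all degrees, $|b_{v0}|$ and $|\mu_v|$ are at most $M$, and all $\sigma_v^2$, $s_v^2$ and edge weights $|b_{vu}|$ lie in $[1/M,M]$;
2. $\mathbb E X_v^2\le M$ under $P$ and under every $p_S$ that some action can produce;
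3. $|s_v^2-\sigma_v^2|\ge1/M$ and $|\mu_v-\nu_v|+|s_v^2-\Sigma_{vv}|\ge1/M$.

The third condition says that a hit changes the noise variance and does not reproduce the observational marginal. The learner knows $M$ but none of the parameters. Effects along different paths may cancel. All bounds are polynomial in $M$, so dense graphs are included.

**Off-target verification.** Let $w_i$ be the cost of action $A_i$; observational samples are free. For this result only, the learner knows numbers $c_i(e)\ge0$ such that $A_i$ cuts $e$ with probability at least $c_i(e)$. Define
$$\tau(G)=\min\Big\{\sum_i w_ix_i\;:\;x\ge0,\ \ \sum_i c_i(e)^2x_i\ge1\text{ for every covered edge }e\text{ of }G\Big\}.$$

**Theorem 8.** *Given $G\in[G^*]$ in an $M$-bounded instance, one can decide whether $G=G^*$ with error probability at most $\delta$ and expected cost $M^{O(1)}\tau(G)\log(n/\delta)$. The running time is polynomial in the input size and the number of samples.*

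**Off-target search.** Our second main result uses no knowledge of the individual actions. Call a pair *$c$-cut* if some action cuts it with probability at least $c$.

**Theorem 9.** *Given $M$, $c$ and $\delta$, there is an algorithm that takes*
$$M^{O(1)}\,c^{-2}\log(nk/\delta)$$
*samples from $P$ and from each action, and runs in time $\mathrm{poly}(n,k,M,1/c,\log(1/\delta))$. On every $M$-bounded instance, the following hold with probability at least $1-\delta$.*

*(a) If, for every $u$, all pairs in $\{u\}\cup\mathrm{Ch}(u)$ are $c$-cut, it outputs $G^*$.*

*(b) If it is also given the essential graph, it outputs either $G^*$ or "fail". It outputs $G^*$ whenever every covered edge of $G^*$ is $c$-cut.*

In (b), $c$ need not be known. One can try $c=2^{-j}$ with error probability $\delta/(2j^2)$ for $j=1,2,\dots$ until a graph is returned.

For example, suppose a single action hits each vertex independently with probability $1/10$. Its mixture is a soft intervention on all of $V$, a target set that cuts no edge. Nevertheless, part (a) recovers the whole DAG from $M^{O(1)}\log n$ samples.

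**Theorem 10.** *The following hold for $4$-bounded instances, even if $P$, $q$ and the essential graph are known. Let $\delta\le1/16$ and $c\le1/2$.*

*(a) Every matrix $(c_i(e))$ with entries in $[0,1]$ gives the cut probabilities of an instance on which verifying $G^*$ has expected cost $\Omega(\tau(G^*)\log(1/\delta))$.*

*(b) With one action and all edges $c$-cut, search can require $\Omega(c^{-2}\log(n/\delta))$ samples.*

*(c) With $k$ actions of unknown distribution and all edges $c$-cut, search can require $\Omega(k/c^2)$ samples in total.*

## 4 Identifiability

We take a sink $u$ of the rival graph and move it to the end of the true topological order, one swap at a time. We show that no swap changes any component of the mixture.

Fix $u$ and a density $a\in\mathcal Q_u$. Consider a nonnegative function of $x_A$, where $u\in A$. Call it

- *natural* if it equals $g(x_{A\setminus u})\,p(x_u\mid x_{A\setminus u})$ for some $g\ge0$;
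- *reset* if it equals $g(x_{A\setminus u})\,a(x_u)$ for some $g\ge0$;
- *split* if it is the sum of a natural function and a reset function.

A *box* is a product of sets of positive measure, each with at least two points. Every interventional density is positive on a box.

**Lemma 11.** *Let $u\notin C$, and write $\pi_r=p(x_u=\cdot\mid X_C=r)$.*

*(a) The equality $\pi_r=a$ cannot hold throughout a box.*

*(b) Suppose $g(r)(q_u-\pi_r)=g'(r)(a-\pi_r)$, where $g,g'\ge0$ and $g$ is positive on a box. Then $a=q_u$ and $g=g'$.*

*Proof.* First suppose $X_u$ is independent of $X_C$, so that $\pi_r=p_u$. Admissibility gives $a,q_u\ne p_u$, which proves (a). In (b), $g'(r)>0$ wherever $g(r)>0$. If these two numbers differed, one of $a,q_u$ would be a proper mixture of $p_u$ and the other. So they agree, and $a=q_u$. Then $g=g'$ everywhere.

Otherwise, since $p>0$, the intersection property gives $t\in C$ such that $X_u$ and $X_t$ are dependent given $X_{C\setminus t}$. In Definition 3, independence of $K_0K_3,K_1K_3,K_2K_3$ implies independence of $K_0,K_1,K_2$. So $q_u,\pi_r,\pi_{r'}$ are linearly independent for almost every pair $r,r'$ that differ exactly in coordinate $t$. A box contains a positive measure of such pairs, which proves (a).

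In (b), we have $(g-g')\pi_r=gq_u-g'a$. If $a\ne q_u$, then $g\ne g'$ on the box. Hence $\pi_r\in\operatorname{span}(q_u,a)$ there, contradicting independence. So $a=q_u$, and $g=g'$ follows from $\pi_r\ne q_u$. ∎

The next lemma is the main step. It says that if both $u$ and $v$ look like sinks, then they appear to be hit together.

**Lemma 12.** *Let $X_u$ and $X_v$ be dependent given $X_C$, and let $f_0,f_1\ge0$ be functions of $(x_u,x_C)$. If*
$$f_0\cdot p(x_v\mid x_u,x_C)+f_1\cdot q_v(x_v)$$
*is split, then $f_0$ is natural and $f_1$ is reset.*

*Proof.* Fix $x_C$. Let $F,H,R$ be $f_0,f_1,a$ divided by $p(x_u\mid x_C)$. Use the subscript $j$ for evaluation at $x_u=t_j$, and write $y=x_v$. By Bayes' rule, the hypothesis gives functions $g_0,g_1$ with
$$F_jK_j(y)+H_jK_0(y)=g_0(y)K_j(y)+g_1(y)R_j\qquad(j=1,2,3).$$
So the matrix with rows $(F_jK_j+H_jK_0,\;K_j,\;R_j)$ is singular for almost every $y$. Its determinant is
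$$\sum_{\text{cyclic}}R_3(F_1-F_2)\,K_1K_2+\sum_{\text{cyclic}}(H_3R_2-H_2R_3)\,K_0K_1,$$
where the sums run over cyclic shifts of $(1,2,3)$. By nondegeneracy, almost every distinct triple satisfies
$$R_3(F_1-F_2)=0,\qquad H_3R_2=H_2R_3 .$$
The second identity makes $H$ proportional to $R$, so $f_1$ is reset.

The first identity makes $F$ constant, so $f_0$ is natural. For a real variable this is immediate. For a finite variable, $F$ is constant on the complement of each point in the support of $a$. There are at least two such points and at least three values, so $F$ is constant. ∎

Fix a topological order $\prec$ of $G^*$. For any $B\subseteq V$, define
$$p_S^B=\prod_{v\in B\cap S}q_v(x_v)\prod_{v\in B\setminus S}p\big(x_v\mid x_{\{t\in B:\,t\prec v\}}\big).$$
When $B$ is a prefix of the order, this is the marginal of $p_S$.

**Lemma 13.** *Let $A\ni u$ be a prefix, and let $D(S)\ge0$ be weights such that $\sum_SD(S)p_S^A$ is split. Then every $S$ of positive weight satisfies the following.*

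*(i) If $u\notin S$, then $p_S^A=p_S^{A\setminus u}\,p(x_u\mid x_{A\setminus u})$.*

*(ii) If $u\in S$, then $a=q_u$ and $p_S^A=p_S^{A\setminus u}\,a(x_u)$.*

*(iii) If $v\in A$, $u\prec v$ and $p(x_v\mid x_{\prec v})$ depends on $x_u$, then $S$ does not cut $\{u,v\}$.*

*Proof.* We use induction on the length of $A$, for all weights simultaneously.

Suppose $A$ ends at $u$. Only the claim $a=q_u$ needs proof. Put $g=\sum_{S\ni u}D(S)p_S^{A\setminus u}$, and let $g_0$ be the corresponding sum over $S\not\ni u$. The hypothesis reads $g_0\pi_r+gq_u=g_0'\pi_r+g'a$. Integrating over $x_u$ gives $g_0+g=g_0'+g'$, and hence
$$g(q_u-\pi_r)=g'(a-\pi_r).\tag{1}$$
If some $S\ni u$ has positive weight, Lemma 11(b) gives $a=q_u$.

Now suppose $A$ ends at $v\ne u$. Put $A'=A\setminus v$ and $C=A'\setminus u$.

*Case 1: $X_u$ and $X_v$ are independent given $X_C$.* Then $p(x_u\mid x_C,x_v)=p(x_u\mid x_C)$, so integrating out $x_v$ leaves a split function. Apply the induction hypothesis to $A'$. Then multiply by the factor for $v$, which is the same in $p_S^A$ and $p_S^{A\setminus u}$.

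*Case 2: they are dependent.* By Lemma 12,
$$f_0=\sum_{S\not\ni v}D(S)p_S^{A'}\ \text{ is natural},\qquad f_1=\sum_{S\ni v}D(S)p_S^{A'}\ \text{ is reset}.$$
Both are split, so (i)–(iii) hold on $A'$ for every $S$ of positive weight.

Consider the part of $f_0$ that comes from sets containing $u$. It is reset by (ii). It is also natural, since $f_0$ and its other terms are natural. If it were nonzero, we would have $\pi_r=a$ on a box, contradicting Lemma 11(a). In the same way, the part of $f_1$ that comes from sets avoiding $u$ is zero.

Thus every $S$ of positive weight contains both or neither of $u,v$, which completes (iii). If it contains both, (ii) follows on multiplying by $q_v$. If it contains neither, (i) follows from
$$p(x_u\mid x_C)\,p(x_v\mid x_C,x_u)=p(x_v\mid x_C)\,p(x_u\mid x_C,x_v).\qquad∎$$

*Proof of Theorem 5.* We prove the statement for arbitrary nonnegative weights and any two orders $\prec,\prec'$, by induction on $|V|$. Nondegeneracy and admissibility pass to subsets of $V$. The case $V=\emptyset$ is trivial.

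Let $u$ be last in $\prec'$, and take $a=q'_u$ and $C=V\setminus u$. Define
$$g=\sum_{S\ni u}\mathcal D(S)p_S^{C},\qquad g_0=\sum_{S\not\ni u}\mathcal D(S)p_S^{C},$$
and define $g',g_0'$ likewise from the primed model. The primed mixture equals $g_0'\pi_r+g'a$, so it is split. By Lemma 13, the unprimed mixture equals $g_0\pi_r+gq_u$. As before, this gives (1).

If $g\ne0$, Lemma 11(b) gives $g=g'$. If $g=0$, Lemma 11(a) gives $g'=0$. In both cases $g=g'$, and therefore $g_0=g_0'$.

These are two equalities of mixtures on $V\setminus u$. By induction, $\mathcal D=\mathcal D'$, and $p_S^C=p_S'^{\,C}$ for every $S$ of positive weight. Parts (i) and (ii) of Lemma 13 then give $p_S=p'_S$. ∎

*Proof of Corollary 6.* Suppose $G'$ explains the data, $W$ is ancestral in both graphs, and $u$ is a sink of $G'[W]$. The marginal of each $Q_i$ on $W$ is then split, with $a=q'_u$. Apply Lemma 13(iii) with an order that lists $W$ first. By minimality, no edge of $G^*$ from $u$ into $W$ is ever cut.

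In (a), this makes $u$ a sink of $G^*[W]$. Starting from $W=V$ and removing such vertices gives a common topological order. Hence $G'=G^*$ if $G'$ is minimal.

In (b), if $G'\ne G^*$, Lemma 1 lets us choose $W$ and $u$ so that one of these uncut edges is covered. Conversely, reversing a covered edge leaves $p_S$ unchanged for every $S$ that does not cut it. ∎

## 5 Testing for a sink

The induction above passes through every vertex after $u$, so sampling errors could accumulate exponentially. In the Gaussian case we avoid this by using only the last two children of $u$.

From now on the instance is $M$-bounded and $\prec$ is a topological order of $G^*$. Write $K_v$ for the density $\mathcal N(m_v,\sigma_v^2)$ in $x_v$, and $\mathbb E_S$ for expectation under $p_S$. For a polynomial $\omega$, let $\|\omega\|_1$ be the sum of the absolute values of its coefficients.

Let $u\in F\subseteq V$. Call $(u,F)$ *regular* if one of the following holds:

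- $F$ is ancestral;
- $F=\mathrm{Fa}(u)$;
- $F=\mathrm{Fa}(v)$, and $G^*$ has a covered path from $u$ to $v$.

In each case, every $t\in F$ with $t\succeq u$ has all its parents in $F$. So the marginal of $p_S$ on $F$ is a function of the variables before $u$, times one factor $K_t$ or $q_t$ for each such $t$.

If $u$ has a child in $F$, list $u$ and its children in $F$ in the order $\prec$. The last two entries $y\prec z$ form the *witness pair*. We have $y=u$ when there is only one child.

### 5.1 An operator that detects cuts

Let $\partial$ denote differentiation in $x_u$. For trial parameters $(\mu,s^2)$, put
$$\theta=\Sigma_{FF}^{-1}e_u,\qquad \alpha=\theta^{\top}(x_F-\nu_F),\qquad\gamma=\frac{x_u-\mu}{s^2},\qquad\Delta=\alpha-\gamma .$$
The derivative $\Delta'=\partial\Delta$ is a constant. Define
$$\mathcal L=\big(\Delta(\partial+\gamma)-\Delta'\big)(\partial+\alpha)=\big(\Delta(\partial+\alpha)-\Delta'\big)(\partial+\gamma).\tag{2}$$
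The two forms agree because $(\partial+\gamma)(\partial+\alpha)-(\partial+\alpha)(\partial+\gamma)=\Delta'$. The adjoint is
$$\mathcal L^*\omega=(\alpha-\partial)\big((\gamma-\partial)(\Delta\omega)-\Delta'\omega\big).$$
If $\rho$ is the marginal of $p_S$ on $F$ and $\omega$ is a polynomial, integration by parts gives $\mathbb E_S[\mathcal L^*\omega]=\int\omega\,\mathcal L\rho$.

For a child $t$ of $u$, put $\beta_t=b_{tu}/\sigma_t^2$, so that $|\beta_t|\ge M^{-2}$. Since $\alpha=-\partial\log p(x_F)$, a regular pair satisfies
$$\partial K_t=\beta_t(x_t-m_t)K_t,\qquad \alpha=\frac{x_u-m_u}{\sigma_u^2}-\sum_{t\in\mathrm{Ch}(u)\cap F}\beta_t(x_t-m_t).\tag{3}$$

We also need polynomials that separate the two mechanisms of a vertex.

**Lemma 14.** *For each $v$ and $j\in\{0,1,2\}$, there are polynomials $\psi^K_{v,j}$ and $\psi^q_{v,j}$ in $x_{\mathrm{Fa}(v)}$, of degree at most $10$ and norm $M^{O(1)}$, with the following property. Let*
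$$\Phi=K_v\sum_{j=0}^2A_j(x_v-m_v)^j+q_v\sum_{j=0}^2B_j(x_v-\mu_v)^j,$$
*where the $A_j$ and $B_j$ do not depend on $x_v$. Then $\int\psi^K_{v,j}\Phi\,dx_v=A_j$ and $\int\psi^q_{v,j}\Phi\,dx_v=B_j$.*

In the next lemma, one polynomial works for all target sets and every component contributes nonnegatively. This is why the number of components does not enter our bounds.

**Lemma 15.** *Let $(u,F)$ be regular.*

*(a) If $u$ has no child in $F$ and $(\mu,s^2)=(\mu_u,s_u^2)$, then $\mathbb E_S[\mathcal L^*\omega]=0$ for every $S$ and every polynomial $\omega$ in $x_F$.*

*(b) Suppose $u$ has a child in $F$, with witness pair $\{y,z\}$. Let $|\mu|\le M$, $s^2\in[1/M,M]$ and $|\mu-\nu_u|+|s^2-\Sigma_{uu}|\ge1/(4M)$. Then there is a polynomial $\omega$ in $x_F$, of degree at most $21$ and norm $M^{O(1)}$, such that*
$$\mathbb E_S[\mathcal L^*\omega]\ \ge\ \mathbf 1[S\text{ cuts }\{y,z\}]\qquad\text{for every }S\subseteq V.$$

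*Proof.* (a) The only factor of $\rho$ that involves $x_u$ is $K_u$ or $q_u$. The first is annihilated by $\partial+\alpha$ and the second by $\partial+\gamma$. By (2), $\mathcal L\rho=0$.

(b) Neither $\mathcal L$ nor our $\omega$ will involve variables after $z$, so integrate those out. The density becomes $fK_z$ if $z\notin S$, and $fq_z$ if $z\in S$. Here $f$ is the density under $p_S$ of the variables of $F$ before $z$.

*Step 1: the last child.* Write $\alpha=\alpha_0-\beta_z(x_z-m_z)$, where $\alpha_0$ does not involve $x_z$. By (3), $(\partial+\alpha)(fK_z)=K_z(\partial+\alpha_0)f$. The two forms in (2) give
$$\mathcal L(fK_z)=K_z\Big(\Delta\big(\partial+\gamma+\beta_z(x_z-m_z)\big)-\Delta'\Big)(\partial+\alpha_0)f,$$
$$\mathcal L(fq_z)=q_z\big(\Delta(\partial+\alpha)-\Delta'\big)(\partial+\gamma)f.$$
These are $K_z$ and $q_z$ times quadratics in $x_z$. Their $x_z^2$-coefficients are $-\beta_z^2(\partial+\alpha_0)f$ and $\beta_z^2(\partial+\gamma)f$, respectively.

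For polynomials $\varphi_0,\varphi_1$ in the variables up to $y$, set
$$\omega=\beta_z^{-2}\big(\varphi_1\psi^q_{z,2}-\varphi_0\psi^K_{z,2}\big).$$
Integrating over $x_z$ with Lemma 14 gives
$$\mathbb E_S[\mathcal L^*\omega]=\begin{cases}\int\varphi_0\,(\partial+\alpha_0)f&\text{if }z\notin S,\\[2pt] \int\varphi_1\,(\partial+\gamma)f&\text{if }z\in S.\end{cases}\tag{4}$$
By (3), $\alpha_0$ involves no variable after $y$. We may therefore integrate those variables out of (4). This replaces $f$ by $hK_y$ or $hq_y$, where $h$ is the density of the variables of $F$ before $y$.

*Step 2, when $y\ne u$.* Write $\alpha_0=\alpha_1-\beta_y(x_y-m_y)$, where $\alpha_1$ does not involve $x_y$. The function that multiplies $\varphi_0$ or $\varphi_1$ in (4) is as follows.

| | $y\notin S$ | $y\in S$ |
|---|---|---|
| $z\notin S$ | $K_y\,(\partial+\alpha_1)h$ | $q_y\,[(\partial+\alpha_1)h-\beta_y(x_y-m_y)h]$ |
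| $z\in S$ | $K_y\,[(\partial+\gamma)h+\beta_y(x_y-m_y)h]$ | $q_y\,(\partial+\gamma)h$ |

A term linear in $x_y$ appears exactly when $S$ cuts $\{y,z\}$. Take $\varphi_0=-\psi^q_{y,1}/\beta_y$ and $\varphi_1=\psi^K_{y,1}/\beta_y$. Since $\int h=1$, we obtain $\mathbb E_S[\mathcal L^*\omega]=\mathbf 1[S\text{ cuts }\{y,z\}]$.

*Step 2, when $y=u$.* Now $\alpha_0=(x_u-m_u)/\sigma_u^2$ and $\partial h=0$. Put $\kappa_1=s^{-2}-\sigma_u^{-2}$ and $\kappa_0=(m_u-\mu)/s^2$. The table becomes:

| | $u\notin S$ | $u\in S$ |
|---|---|---|
| $z\notin S$ | $0$ | $hq_u\,[\alpha_0-(x_u-\mu_u)/s_u^2]$ |
| $z\in S$ | $hK_u\,[\kappa_1(x_u-m_u)+\kappa_0]$ | $hq_u\,[\gamma-(x_u-\mu_u)/s_u^2]$ |

Take
$$\varphi_0=\frac{\psi^q_{u,1}}{\sigma_u^{-2}-s_u^{-2}},\qquad\varphi_1=32M^6\big(\kappa_1\psi^K_{u,1}+\kappa_0\psi^K_{u,0}\big).$$
The denominator has absolute value at least $M^{-3}$. Now (4) is $0$ if $S$ does not cut $\{u,z\}$. It is $1$ if $S\cap\{u,z\}=\{u\}$, and it is $32M^6\,\mathbb E_S[\kappa_0^2+\kappa_1^2]$ if $S\cap\{u,z\}=\{z\}$. We check that the last value is at least $1$.

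- If $u$ has a parent, condition on all variables before its last parent. This gives $\operatorname{Var}_S(m_u)\ge M^{-3}$, so $\mathbb E_S\kappa_0^2\ge M^{-5}$.
- If $u$ has no parent, then $m_u=\nu_u$ and $\sigma_u^2=\Sigma_{uu}$. The assumption on $(\mu,s^2)$ gives $|\kappa_0|+|\kappa_1|\ge1/(4M^3)$, so $\kappa_0^2+\kappa_1^2\ge1/(32M^6)$.

In every case, Lemma 14 gives $\deg\omega\le21$ and $\|\omega\|_1\le M^{O(1)}$. ∎

### 5.2 The test

The polynomial $\omega$ depends on unknown parameters. The algorithm does not need to find it, because it can test every monomial.

> **Algorithm 1: SinkTest$(u,F)$.**
>
> **Input:** $\varepsilon\in(0,1]$, and estimates of all moments of degree at most $24$ under $P$ and under a mixture $Q$, each with error at most $\eta=\varepsilon M^{-C}$.
>
> 1. Form $\hat\nu$ and $\hat\Sigma$. Let $\hat\theta$ minimize $\|\theta'\|_1$ subject to $\|\hat\Sigma_{FF}\theta'-e_u\|_\infty\le M^{C_1}\eta$. Reject if this is infeasible.
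> 2. Take a grid of spacing $\eta$ in $[-M,M]\times[1/M,M]$. Keep the points $(\mu,s^2)$ with $|\mu-\hat\nu_u|+|s^2-\hat\Sigma_{uu}|\ge1/(2M)$.
> 3. At each point, compute the plug-in estimate $\hat T$ of $T=\max_\chi|\mathbb E_Q[\mathcal L^*\chi]|$. The maximum is over monomials $\chi$ in $x_F$ of degree at most $21$.
> 4. Accept if $\hat T\le\varepsilon M^{-C_0}/2$ at some point, and reject otherwise.

Here $M^{C_0}$ is the norm bound in Lemma 15(b). The absolute constants $C_1$, and then $C$, are chosen sufficiently large. Line 1 is the CLIME estimator [CLL11].

**Lemma 16.** *SinkTest runs in time $\mathrm{poly}(n,M,1/\varepsilon)$. Let $(u,F)$ be regular, and let $Q$ be a convex combination of the $Q_i$. The test accepts if $u$ has no child in $F$. It rejects if the witness pair is cut with probability at least $\varepsilon$ under $Q$. Moreover, $\|\hat\theta-\theta\|_1\le M^{O(1)}\eta$.*

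*Proof.* There are $n^{O(1)}$ monomials and $\mathrm{poly}(M/\varepsilon)$ grid points, which gives the running time.

We claim that every row of $\Sigma_{FF}^{-1}$ has at most $B=M^{O(1)}$ nonzero entries and $\ell_1$-norm at most $B$. For ancestral $F$, this follows from the degree bound and
$$\Sigma_{FF}^{-1}=\sum_{v\in F}\sigma_v^{-2}\,r_vr_v^\top,\qquad r_v=e_v-\sum_{t\in\mathrm{Pa}(v)}b_{vt}e_t .\tag{5}$$
Taking $F=V$ gives $\lambda_{\min}(\Sigma)\ge M^{-O(1)}$. The other regular sets have $|F|\le M+1$ and $\lambda_{\min}(\Sigma_{FF})\ge\lambda_{\min}(\Sigma)$, so the claim holds for them too.

The entries of $\hat\Sigma$ have error $O(M\eta)$. Hence $\theta$ is feasible in Line 1, and $\|\hat\theta\|_1\le\|\theta\|_1\le B$. It follows that $\|\Sigma_{FF}(\hat\theta-\theta)\|_\infty\le M^{O(1)}\eta$, and so $\|\hat\theta-\theta\|_\infty\le M^{O(1)}\eta$. Since $\|\hat\theta\|_1\le\|\theta\|_1$, the $\ell_1$-error outside the support of $\theta$ is at most the $\ell_1$-error on it. Thus
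$$\|\hat\theta-\theta\|_1\le2B\|\hat\theta-\theta\|_\infty\le M^{O(1)}\eta.$$

Each $\mathcal L^*\chi$ has degree at most $24$ and norm $M^{O(1)}$. The norm is submultiplicative. So using $\hat\theta$ and $\hat\nu$, or moving $(\mu,s^2)$ by $O(\eta)$, changes $\mathcal L^*\chi$ by at most $M^{O(1)}\eta$ in norm. All moments of bounded degree under $Q$ are $M^{O(1)}$, because each component is Gaussian with second moments at most $M$. Hence $|\hat T-T|\le M^{O(1)}\eta$, and $T$ changes by at most $M^{O(1)}\eta$ within a grid cell.

If $u$ has no child in $F$, the grid point nearest to $(\mu_u,s_u^2)$ is kept, by Definition 7. Lemma 15(a) gives $\hat T\le M^{O(1)}\eta$ there.

Suppose instead that the witness pair is cut with probability at least $\varepsilon$. Every kept point satisfies the hypothesis of Lemma 15(b). At each of them, $\varepsilon\le\mathbb E_Q[\mathcal L^*\omega]\le\|\omega\|_1T$, so $T\ge\varepsilon M^{-C_0}$.

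For large $C$, Line 4 distinguishes the two cases. ∎

## 6 Verification

By Lemma 1(b), every rival to $G$ assigns the family $\mathrm{Fa}_G(v)$ to $u$, for some covered path of $G$ from $u$ to $v$. It suffices to refute these at most $n^2$ assignments.

*Proof of Theorem 8.* If $G$ has no covered edge, it is alone in its class and we accept. Otherwise, let $x$ attain $\tau(G)$, and put $L=\sum_ix_i\ge1$ and $\pi_i=x_i/L$.

Perform $N=\lceil LM^{C'}\log(n/\delta)\rceil$ experiments, for a large absolute constant $C'$. In each, choose the action index $I\sim\pi$ independently. Also take $N$ observational samples. The expected cost is $N\tau(G)/L$, as claimed.

For a covered edge $e$ of $G$, define
$$Z_e=\sum_i\pi_ic_i(e),\qquad Y_e=\sum_i\pi_ic_i(e)^2\ge\frac1L,\qquad Q^e=\frac1{Z_e}\sum_i\pi_ic_i(e)\,Q_i .$$
Under $Q^e$, the edge $e$ is cut with probability at least $\varepsilon_e=Y_e/Z_e$.

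For a monomial $\chi$ of degree at most $24$, the variable $c_I(e)\chi(X)/Z_e$ has mean $\mathbb E_{Q^e}\chi$. Its variance is at most
$$M^{O(1)}Y_e/Z_e^2\le M^{O(1)}L\varepsilon_e^2.$$
By Cauchy–Schwarz, $\varepsilon_e^2\ge Y_e\ge1/L$, so the same bound holds for the variance of $\chi$ under $P$. Now use the median of means and a union bound. With probability at least $1-\delta$, for every $e$, all required moments of $P$ and $Q^e$ have error at most $\varepsilon_eM^{-C}$.

For every covered path of $G$ from $u$ to $v$, with last edge $e$, run SinkTest$(u,\mathrm{Fa}_G(v))$ on $Q^e$ with $\varepsilon=\varepsilon_e$. Declare $G=G^*$ exactly when all these tests reject.

If $G=G^*$, each tested pair is regular and its witness pair is $e$. By Lemma 16, every test rejects. If $G\ne G^*$, Lemma 1(b) shows that some tested pair equals $(u,\mathrm{Fa}_{G^*}(u))$, and that test accepts. ∎

## 7 Search

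> **Algorithm 2: HiddenTargetSearch.**
>
> 1. Estimate all moments of degree at most $24$ under $P,Q_1,\dots,Q_k$. Set $W=V$ and $\varepsilon=c$.
> 2. While $W\ne\emptyset$:
>    - Find $u\in W$ such that SinkTest$(u,W)$ accepts for every $Q_i$. If the essential graph is given, require $u$ to be eligible in $W$. Output "fail" if there is no such $u$.
>    - Let the parents of $u$ be the $t\in W\setminus u$ with $|\hat\theta_t|>M^{-2}/2$. Remove $u$ from $W$.
> 3. Call the resulting DAG $G$. If the essential graph is given, check that $G\in[G^*]$. In that case also check that, for every covered path of $G$ from $u$ to $v$, SinkTest$(u,\mathrm{Fa}_G(v))$ rejects for some $Q_i$. Output "fail" if a check fails.
> 4. Output $G$.

*Proof of Theorem 9.* There are at most $(k+1)(n+1)^{24}$ moments, and each monomial has variance $M^{O(1)}$. With the stated sample size, the median of means estimates all of them to within $cM^{-C}$ with probability at least $1-\delta$. Assume this event. Lemma 16 then applies to all regular pairs at once. The algorithm makes $O(kn^2)$ calls to SinkTest.

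Assume the cut condition of (a) or (b). We show that $W$ stays ancestral and that the parents found are correct.

Let $W$ be ancestral. A sink of $G^*[W]$ is eligible and is accepted for every action, so the loop does not fail. Now let $u$ be a candidate that is not a sink. In (a), its witness pair lies in $\{u\}\cup\mathrm{Ch}(u)$. In (b), $u$ is eligible, so its witness pair is a covered edge by Lemma 1(a). In both cases the pair is $c$-cut, and some test rejects $u$.

The chosen $u$ is therefore a sink of $G^*[W]$, and $W\setminus u$ is ancestral. By (5), $\theta=r_u/\sigma_u^2$. Its entries have absolute value at least $M^{-2}$ at the parents of $u$ and vanish at the other $t\ne u$. Thresholding thus finds $\mathrm{Pa}(u)$.

Hence the loop returns $G^*$. In (b), the witness pair of each test in Line 3 is a covered edge, so all checks pass.

Finally, suppose the essential graph is given and make no assumption about cuts. If the loop returns some $G\in[G^*]$ other than $G^*$, then by Lemma 1(b) one of the pairs in Line 3 equals $(u,\mathrm{Fa}_{G^*}(u))$. This pair is accepted for every action, so the output is "fail". ∎

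## 8 Conclusion and discussion

In nondegenerate models, an unlabelled mixture of interventions identifies everything that the labelled mixture does. In bounded linear Gaussian models, the graph can be read from moments of constant degree, without estimating any component of the mixture.

**Open directions.** The exponents of our polynomials are large, and we have run no experiments. The algorithms need Gaussian $q_v$ and a change in noise variance, although Theorem 5 needs neither. All results assume causal sufficiency, observational data, and a single law $q_v$ for each vertex. Our search algorithm samples every action, which Theorem 10(c) shows to be unavoidable in the worst case when the $\mathcal D_i$ are unknown. When cut probabilities are known, we do not know whether adaptive search can come within a factor $M^{O(1)}\mathrm{polylog}(n/\delta)$ of $\max_{G\in[G^*]}\tau(G)$.

## A Deferred proofs

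### Proof of Lemma 1

(a) Fix $j$. Every parent $t\ne u$ of $v_j$ lies in $W$. It is adjacent to $u$, since otherwise $u\to v_j\leftarrow t$ would be a v-structure. Every neighbour $t\ne v_j$ of $u$ in $W$ is adjacent to $v_j$, since otherwise eligibility would force $v_j\to u$.

So the parents of $v_j$ are exactly $u$ and the neighbours of $u$ in $W$ that precede $v_j$. That is,
$$\mathrm{Fa}_G(v_j)=\mathrm{Fa}_G(u)\cup\{v_1,\dots,v_j\}.$$
Both claims follow.

(b) Delete common sinks of $G$ and $G'$ for as long as possible. The remaining set $W$ is ancestral in both. It is nonempty, since otherwise the graphs would share a skeleton and a topological order. Any sink $u$ of $G'[W]$ is eligible and is not a sink of $G[W]$. Its parents in $G'$ are its neighbours in $W$. ∎

### Proof of Proposition 4

(a) Fix $x_C$. Each $K_j(y)$, $j\ge1$, is proportional to $\phi(y)e^{\lambda_jy}$. Here $\phi$ is a fixed centred Gaussian density, and $\lambda_j=\lambda(t_j)$ for a nonconstant affine function $\lambda$. A linear dependence among the six products reads
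$$q_v(y)\sum_ja_je^{\lambda_jy}=\phi(y)\sum_{i<j}a_{ij}e^{(\lambda_i+\lambda_j)y}.$$
The exponents within each sum are distinct, and a nonzero exponential sum has finitely many real zeros. So both sums are nonzero in a nontrivial dependence.

Then $y^{-1}\log(q_v(y)/\phi(y))$ has an essential limit as $y\to\infty$, equal to $\lambda_i+\lambda_j-\lambda_l$ for some $i,j,l$. This limit does not depend on the triple. Hence the triples that admit a dependence lie in finitely many planes.

(b) There is nothing to check if $C$ d-separates $u$ and $v$. Otherwise fix $x_C$ and a distinct triple. After clearing denominators, the $6\times6$ minors of the matrix of products are polynomials in the parameters. It suffices to find one parameter value, possibly on the boundary, at which a minor is nonzero.

We first show that $K_1,K_2,K_3$ can be prescribed freely. We use the following fact from [GP88]. If $u$ and $v$ are d-connected given $C$, there is an active path between them with a directed path, possibly of length zero, from each collider to $C$. These directed paths are pairwise disjoint, meet the active path only at their starts, and meet $C$ only at their ends.

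Identify the values with $\mathbb Z_\ell$. The colliders divide the active path into segments. Give each segment an independent uniform value, copied along its edges from its source. Let each collider be the sum of the two values it receives, and copy that sum down to $C$. Make all other variables independent and uniform.

Now alter the path edge at $v$. Let $Y$ be the value at its other end, and give $(Y,X_v)$ an arbitrary joint law with $Y$ uniform. This is possible for either direction of the edge. Then $X_C$ is uniform and independent of $(Y,X_v)$. Given $X_C$, we have $X_u=\pm Y+\text{const}$. So $K_1,K_2,K_3$ are arbitrary.

Choose six values $y_1,\dots,y_6$, with the last three in the allowed support of $q_v$. Let $q_v$ be uniform on those three. Among $K_1,K_2,K_3$, let only $K_j$ vanish at $y_j$, and let only $K_j$ be nonzero at $y_{3+j}$. Exactly one product is nonzero at each of the six values, and it is a different product each time. The corresponding minor is nonzero.

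There are finitely many choices of $u,v,C,x_C$ and the triple, which completes the proof. ∎

### Proof of Lemma 14

We construct $\psi^K_{v,j}$; exchanging the two Gaussians gives $\psi^q_{v,j}$. Put
$$\xi=x_v-m_v,\qquad d=\frac{m_v-\mu_v}{s_v^2},\qquad\lambda=s_v^{-2}-\sigma_v^{-2},\qquad \mathcal T=\frac{\partial}{\partial x_v}+\frac{x_v-\mu_v}{s_v^2}.$$
Then $|\lambda|\ge M^{-3}$. For polynomials $A$ and $B$ in $x_v$,
$$\mathcal T(Bq_v)=B'q_v,\qquad \mathcal T(AK_v)=\big(A'+(\lambda\xi+d)A\big)K_v.$$
Hence $\mathcal T^3\Phi=K_v\sum_{l=0}^5\tilde A_l\xi^l$, where
$$\tilde A_5=\lambda^3A_2,\qquad\tilde A_4=\lambda^3A_1+3\lambda^2dA_2,\qquad\tilde A_3=\lambda^3A_0+3\lambda^2dA_1+(3\lambda d^2+9\lambda^2)A_2 .$$
Solving this triangular system gives $A_j=\sum_{l=3}^5R_{jl}(d)\tilde A_l$. Each $R_{jl}$ is a polynomial of degree at most $2$ with coefficients bounded by $M^{O(1)}$.

Let $\chi_0,\dots,\chi_5$ be the polynomials in $\xi$ of degree at most $5$ with $\int\chi_l\,\xi^{l'}K_v\,dx_v=\mathbf 1[l=l']$ for $0\le l,l'\le5$. By scaling, their coefficients are absolute constants times bounded powers of $\sigma_v$. Set
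$$\psi^K_{v,j}=(\mathcal T^*)^3\sum_{l=3}^5R_{jl}(d)\,\chi_l(\xi),\qquad \mathcal T^*=-\frac{\partial}{\partial x_v}+\frac{x_v-\mu_v}{s_v^2}.$$
Integration by parts gives $\int\psi^K_{v,j}\Phi\,dx_v=A_j$. The degree is at most $3+2+5=10$. The norm is $M^{O(1)}$ because $\|m_v\|_1\le M^2+M$. ∎

### Proof of Theorem 10

Let the skeleton be a perfect matching with edges $e=\{u_e,v_e\}$. Under $P$, the pairs are independent centred Gaussians with unit variances and correlation $1/2$. Let every $q_v$ be $q=\mathcal N(0,1/2)$. Action $A_i$ hits each $u_e$ independently with probability $c_i(e)$, and never hits $v_e$. Every orientation gives a $4$-bounded instance, and the pairs stay independent under every action.

Consider one pair, with observational density $p$. A hit produces $r=q(x_u)p(x_v\mid x_u)$ if $u\to v$, and $r'=q(x_u)p(x_v)$ if $v\to u$. The integral $\int r^2/p=\int q^2/p_u$ is finite. So is $\int r'^2/p$, because its quadratic form $\frac13\begin{pmatrix}8&2\\2&2\end{pmatrix}$ is positive definite.

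Put $R_c=(1-c)p+cr$ and $R'_c=(1-c)p+cr'$. For $c\le1/2$, both are at least $p/2$. Bounding KL divergence by $\chi^2$-divergence shows that any two of $p,R_c,R'_c$ have KL divergence $O(c^2)$. For $c>1/2$, convexity gives $\mathrm{KL}(R_c\|R'_c)\le\mathrm{KL}(r\|r')=O(c^2)$.

(a) Let $G^*$ orient every edge as $u_e\to v_e$. Let $N_i$ count the uses of $A_i$ when $G^*$ is both the proposed graph and the true graph. We use the change-of-measure inequality [KCG16, Lemma 1]: if an adaptive procedure distinguishes two instances with error at most $\delta$, then
$$\sum_i\mathbb E[N_i]\,\mathrm{KL}(Q_i\|Q_i')\ge\log\frac1{2.4\,\delta}.$$
Reversing the single edge $e$ gives $\sum_i\mathbb E[N_i]c_i(e)^2=\Omega(\log(1/\delta))$. This holds for every $e$. So the vector $(\mathbb E N_i)_i$, divided by a constant multiple of $\log(1/\delta)$, is feasible for $\tau(G^*)$.

(b) Take one action with $c_1(e)=c$ for every $e$. Orient the edges independently and uniformly at random, and allow $N$ samples. The rule most likely to recover the graph decides each edge separately. By the Bretagnolle–Huber inequality, it errs on each edge independently with probability at least $\frac14e^{-O(Nc^2)}$. Success probability $1-\delta$ therefore requires
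$$\frac n8\,e^{-O(Nc^2)}\le-\log(1-\delta)\le2\delta.$$
This gives $N=\Omega(c^{-2}\log(n/\delta))$.

(c) Take a single edge. One unknown action hits $u$ with probability $c$, and the others do nothing. Suppose an algorithm uses at most $N$ samples. Run it when all actions do nothing. Some action $A_i$ is then used at most $N/k$ times in expectation.

The KL divergence from this run to a run in which $A_i$ is the useful action is $O(c^2N/k)$, under either orientation. By Pinsker's inequality, the runs under the two orientations are within total variation distance $O(c\sqrt{N/k})$ of each other. Distinguishing them requires $N=\Omega(k/c^2)$. ∎
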